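# Sharp Convergence Rates of Discrete Schemes for the Rate-Distortion Function under Power Distortions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The rate-distortion function of a continuous source is usually computed by restricting the reproduction to finitely many nodes. Chen, Wu, Zhang, Wu and Wu proved convergence on uniform grids under equicontinuity assumptions, with error $O(h)$ in the step size for compactly supported sources. We give a necessary and sufficient condition for convergence to a finite optimal value, for every distortion that is continuous in the reproduction.

We then find the order of the error for the distortion $|x-y|^s$ on $\mathbb R^d$ at a fixed slope. Consider sources that give mass $O(t^\alpha)$ to balls of radius $t$, with a constant that decays at a sufficient polynomial rate at infinity. Their worst-case grid error has exact order $h^{\min(2,s+\alpha)}$, times $\log(1/h)$ when $s+\alpha=2$ and $0<\alpha<d$. The best $n$ source-independent nodes give this order with $h=n^{-1/d}$.

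Nodes adapted to the source achieve $O(n^{-2-2s/d})$ whenever a moment of order greater than $2d+3s$ is finite. This exponent is optimal if $s$ is not an even integer. The upper bounds also hold at every positive distortion level with positive rate.

## I. Introduction

The rate-distortion (RD) function gives the least rate at which a memoryless source can be described within a prescribed distortion [1], [2]. For finite alphabets it is computed by the Blahut-Arimoto (BA) algorithm [3], [4], or by its constrained version (CBA) [5]. A continuous reproduction alphabet must first be replaced by a finite set of nodes. The resulting error determines how large the discrete problem has to be.

Chen et al. [6] analysed this replacement on expanding uniform grids. Under equicontinuity and integrability assumptions on the distortion, they showed that the optimal values converge and that limit points of the discrete solutions are optimal. For compactly supported sources they obtained an error $O(h)$, where $h$ is the step size. They gave no lower bound and no rate for unbounded sources, and they left the design of non-uniform grids open.

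More is known for squared error, where the problem coincides with maximum likelihood estimation of a Gaussian mixture. For a finite data set, Soloff, Guntuboyina and Sen [7] bound the grid error to second order, with a constant depending on the diameter of the data. Gupta and Mukherjee [8] give certified algorithms in the same setting.

Alphabets with freely placed nodes go back to Finamore and Pearlman [9] and Rose [10]. Yang et al. [11] bound the loss from $n$ free nodes by $O(n^{-1/2})$ for sub-Gaussian sources under squared error. In mixture approximation, Li and Barron [12] obtain $O(1/n)$ under bounded likelihood ratios. Gao and van der Vaart [13] obtain squared $L^2$ error $O(n^{-3})$ for Laplace mixtures with compactly supported mixing law. The Gaussian kernel admits much faster rates [14], which we do not improve.

This paper strengthens the theorems of [6] in three ways.

1. **Convergence.** For distortions continuous in the reproduction, convergence to a finite optimal value is equivalent to a uniform integrability condition. No equicontinuity is needed (Theorems 1 and 2).
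2. **Source-independent nodes.** For $|x-y|^s$ and a fixed slope, we find the exact worst-case order over the source classes (4) below. We do so both for uniform grids and for the best $n$ nodes (Theorems 3 and 4). For a density bounded by $C(1+|x|)^{-k}$ with $k>d+s+2$, the order is $h^2$ whenever $s\ge1$ or $d\ge2$. This includes distortions that are not differentiable.
3. **Source-adapted nodes.** For $|x-y|^s$ and any source with a finite moment of order greater than $2d+3s$, there are $n$ nodes with error $O(n^{-2-2s/d})$. If $s$ is not an even integer, explicit sources attain this order (Theorems 5 and 6). For example, the best $n$-letter alphabet for a Laplace source under absolute error loses $\Theta(n^{-4})$ at each finite positive rate.

Theorem 7 transfers the upper bounds to a fixed distortion level. In the second-order cases, Theorem 8 lowers the factor $\varepsilon^{-d-1}$ in the operation counts of [6] to $\varepsilon^{-d/2-1}$. As in [6], the error of numerical integration over the source is not counted. Theorem 5 is an existence result, since its nodes are built from an optimal reproduction.

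Several of our tools are known. The existence argument and the optimality conditions go back to Csiszár [15]; see [16] for recent existence results. Mean-preserving random rounding is the device of dual quantization [17]. Local moment matching appears in [18], [19], and adaptive dyadic partitions appear in [20]. Test functions vanishing at the nodes are standard in lower bounds for quadrature.

We use the optimality conditions in two ways. They bound the dual measure locally, uniformly in the source, which handles unbounded sources. They also cancel the first-order error when the nodes lie in the optimal support.

Section II states the problems, and Section III proves convergence. Section IV treats rates and complexity. Section V gives examples, and Section VI concludes.

## II. Preliminaries

### A. The Continuous RD Problem

The source $X$ has law $p$ on a Euclidean space, and the reproduction lies in $\mathbb R^d$. The distortion $\rho(x,y)\in[0,\infty)$ is measurable in $x$ and continuous in $y$. For $\beta\ge0$ and a measure $r$ of mass at most one, put
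$$K(x,y)=e^{-\beta\rho(x,y)},\quad Z_r(x)=\int K(x,y)\,dr(y),\quad H_r=-\log Z_r,\quad f_\beta(r)=\int H_r\,dp .$$
Let $W$ be the set of probability measures on $\mathbb R^d$, with the weak topology. As in [6], the problems at fixed slope and at fixed distortion are
$$f^*(\beta)=\inf_{r\in W}f_\beta(r),\tag{1}$$
$$R(D)=\sup_{\beta\ge0}\Phi(\beta),\qquad \Phi(\beta)=f^*(\beta)-\beta D.\tag{2}$$
A pair $(r,\beta)$ solves (2) if $\beta$ maximizes $\Phi$ and $r$ minimizes $f_\beta$. We omit $\beta$ from the notation when it is fixed.

### B. Discretization of the Continuous RD Problem

For a finite set $S\subset\mathbb R^d$, let $W(S)$ be the set of probability measures on $S$. Replacing $W$ by $W(S)$ in (1) and (2) defines $f_S(\beta)$, $\Phi_S(\beta)$ and $R_S(D)$. The infimum over $W(S)$ is attained, by Fatou's lemma and compactness. The discretization error is
$$\mathcal E(S)=f_S(\beta)-f^*(\beta)\ge0 .$$

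As a function of $\beta$, the quantity $H_r(x)$ is concave and nondecreasing, and it vanishes at $0$. So changing $\beta>0$ to $\beta'$ multiplies it by at most $\max(1,\beta'/\beta)$. The functions $f^*$ and $f_S$ share these properties. If one of them is finite at some $\beta>0$, it is finite and continuous on $[0,\infty)$. Continuity at $0$ follows by dominated convergence.

### C. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for an arbitrary norm, and $\langle y\rangle=1+|y|$. The closed Euclidean ball is $B(y,t)$, and $U_z=z+[0,1)^d$ for $z\in\mathbb Z^d$. The Fourier transform is $\hat u(\xi)=\int e^{-i\xi\cdot x}u(x)\,dx$. Positive constants $c,C$ may change from line to line, and $\asymp$ means equality up to such constants.

## III. Convergence of Discrete Schemes

In this section $S_n$ is any sequence of finite sets with $\operatorname{dist}(y,S_n)\to0$ for every $y$. The relevant condition is the following.

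**(U)** There are $n_0$ and $q^n\in W(S_n)$ such that $\{H_{q^n}\}_{n\ge n_0}$ is uniformly integrable under $p$.

By Section II-B, (U) does not depend on $\beta>0$. The integrability assumption of [6] is that $\int\max_{|y|\le A}\rho(x,y)\,dp<\infty$ for all $A$. It implies (U): take the point mass at a node nearest to the origin.

**Theorem 1.** *Let $\beta>0$ and $f^*<\infty$, and let $r^n$ minimize $f$ over $W(S_n)$. Then $f(r^n)\to f^*$ if and only if (U) holds. In that case:*

*(a) Every limit point of $\{r^n\}$ solves (1).*

*(b) If $r^*$ solves (1), then $\log\cosh\big(\tfrac12\|H_{r^n}-H_{r^*}\|_{L^1(p)}\big)\le\tfrac12\mathcal E(S_n)$.*

*(c) If $\rho(x,y)\to\infty$ as $|y|\to\infty$ for each $x$, then $\{r^n\}$ is relatively compact. In particular, it converges if the solution of (1) is unique.*

**Proof.** Assume (U), and fix $r\in W$ and $0<\eta<1$. Let $\tilde r^n$ be the image of $r$ under a nearest-node map. Bounded convergence gives $Z_{\tilde r^n}\to Z_r$ pointwise. The measure $v^n=(1-\eta)\tilde r^n+\eta q^n$ satisfies
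$$0\le H_{v^n}\le H_{q^n}-\log\eta,\qquad \limsup_n H_{v^n}\le H_r-\log(1-\eta).$$
The first bound makes $H_{v^n}$ uniformly integrable. The second then gives $\limsup_n f(v^n)\le f(r)-\log(1-\eta)$. Since $r$ and $\eta$ are arbitrary, $f(r^n)\to f^*$.

For the converse, use the identity
$$\tfrac12(H_r+H_q)-H_{(r+q)/2}=\log\cosh\tfrac12(H_r-H_q).$$
When $f(r)$ and $f(q)$ are finite, integration and Jensen's inequality give
$$\log\cosh\big(\tfrac12\|H_r-H_q\|_{L^1(p)}\big)\le\tfrac12\big(f(r)+f(q)\big)-f^*.\tag{3}$$
If $f(r^n)\to f^*$, then a tail of the sequence $H_{r^n}$ is Cauchy in $L^1(p)$, so (U) holds. Inequality (3) also proves (b).

Weak convergence of measures implies pointwise convergence of $Z$. So (a) follows from Fatou's lemma.

For (c), every subsequence has a further subsequence that converges vaguely to a measure $r$ of mass $\theta\le1$. Since $K(x,\cdot)$ vanishes at infinity, $Z$ again converges pointwise, and $f(r)\le f^*$. Hence $\theta>0$, and $f^*\le f(r/\theta)=f(r)+\log\theta$. This forces $\theta=1$, so the convergence is weak. ∎

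The argument for (c) applies to any minimizing sequence. Thus (1) has a solution whenever $f^*<\infty$ and $\rho$ is coercive in this sense.

**Theorem 2.** *Assume (U), and let $R(D')<\infty$ for some $D'<D$. For large $n$, the discrete form of (2) has solutions $(r^n,\beta^n)$. Moreover $R_{S_n}(D)\to R(D)$, the sequence $\beta^n$ is bounded, and every limit point of $(r^n,\beta^n)$ solves (2).*

**Proof.** By Theorem 1, the nondecreasing functions $f_{S_n}$ converge pointwise to the continuous function $f^*$. They therefore converge uniformly on bounded intervals.

Since $\Phi(\beta)\le R(D')-\beta(D-D')$, there is $\bar\beta$ with $\Phi(\bar\beta)<0$. For large $n$ we have $\Phi_{S_n}(\bar\beta)<0=\Phi_{S_n}(0)$. By concavity, the maximizers of $\Phi$ and $\Phi_{S_n}$ exist and lie in $[0,\bar\beta]$. So the maxima converge, and every limit point of $\beta^n$ maximizes $\Phi$.

Let $(r^n,\beta^n)\to(r,\beta)$ along a subsequence. If $\beta=0$, every measure minimizes $f_\beta$. Otherwise $e^{-\beta^nt}\to e^{-\beta t}$ uniformly in $t\ge0$. Fatou's lemma then gives $f_\beta(r)\le\lim f_{S_n}(\beta^n)=f^*(\beta)$. ∎

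## IV. Convergence Rate and Algorithm Complexity

From now on $X\in\mathbb R^d$ and $\beta>0$. We consider two kinds of distortion.

**(A)** $\rho$ is continuous, and smooth in $y$ for $y\ne x$. For some $s>0$ and every multi-index $\nu$, including $\nu=0$,
$$\rho(x,y)\ge c|x-y|^s,\qquad |\partial_y^\nu\rho(x,y)|\le C_\nu|x-y|^{s-|\nu|}.$$

**(B)** $\rho(x,y)=\|x-y\|$ for an arbitrary norm. In this case we set $s=1$.

Class (A) contains $|x-y|^s$ for every $s>0$. Class (B) contains the $\ell^1$ error.

Constants may depend on $d$, $\rho$, $\beta$ and the parameters $\alpha,k,\Lambda,b$ below. In Lemmas 1 and 2 and Theorems 3 and 5, they do not otherwise depend on $p$. The proofs also show that they are uniform for $\beta$ in a compact subset of $(0,\infty)$.

If $\mathbb E|X|^s<\infty$, then $f^*\le f(\delta_0)<\infty$, so (1) has a solution $r^*$. We write
$$Z=Z_{r^*},\qquad dg=dp/Z,\qquad m_z=r^*(U_z).$$
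Both upper bounds rest on the following lemma.

**Lemma 1.** *Assume (A) or (B), and $\mathbb E|X|^s<\infty$. Then:*

*(i) $\int K(x,y)\,dg(x)\le1$ for all $y$, with equality on $\operatorname{supp}r^*$.*

*(ii) For each $a>0$, $\ \sup_y\int e^{-a|x-y|^s}dg(x)\le C(a)$.*

*(iii) $m_z\le2p(B(z,C))$ for all $z\in\mathbb Z^d$.*

**Proof.** Comparing $r^*$ with $(r^*+t\delta_y)/(1+t)$ gives
$$\int\log\big(1+tK(x,y)/Z(x)\big)\,dp(x)\le\log(1+t).$$
Divide by $t$ and let $t\downarrow0$. Fatou's lemma gives the inequality in (i).

Since $K(x,y)\ge c$ for $|x-y|\le1$, we get $g(B(y,1))\le C$ for every $y$. Summing over unit cubes proves (ii).

By (ii) and dominated convergence, the integral in (i) is continuous in $y$. Its average under $r^*$ is $\int Z\,dg=1$. Hence it equals $1$ on $\operatorname{supp}r^*$.

By (ii), there is a constant $T$ with $\int_{|x-y|>T}K\,dg\le\frac12$ for all $y$. Therefore
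$$\tfrac12m_z\le\int_{U_z}\int_{|x-y|\le T}K\,dg\,dr^*\le\int_{B(z,T+\sqrt d)}Z\,dg=p\big(B(z,T+\sqrt d)\big).\qquad∎$$

### A. Source-Independent Nodes

For $0\le\alpha\le d$, let $\mathcal P=\mathcal P(\alpha,k,\Lambda)$ be the class of sources with
$$p(B(y,t))\le\Lambda t^\alpha\langle y\rangle^{-k}\qquad(y\in\mathbb R^d,\ 0<t\le1).\tag{4}$$
For $\alpha=0$ this is only a tail condition. For $\alpha=d$ it says that $p$ has a density bounded by a multiple of $\langle x\rangle^{-k}$.

We assume $k>d+s+2$ and fix $b>1$ with $k>d+s+2b$. For $0<h\le\frac12$, define
$$\omega(h)=\begin{cases}h^2\log(1/h),& s+\alpha=2\text{ and }0<\alpha<d,\\ h^{\min(2,s+\alpha)},&\text{otherwise.}\end{cases}$$

Put $t(y)=h\langle y\rangle^b$. We call $S$ **$h$-fine** if every $y$ with $t(y)\le\frac12$ is a convex combination of nodes in $B(y,t(y))$. We use two examples.

- The uniform grid of [6] has step $h$ and fills $[-2/h,2/h]^d$. It is $\sqrt d\,h$-fine for small $h$.
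- The graded grid
$$G_h=\bigcup_{j\ge0:\ h2^{jb}\le1/2}\Big(h2^{jb}d^{-1/2}\,\mathbb Z^d\cap B(0,2^{j+1})\Big)$$
is $h$-fine, because the $j$th lattice serves the points with $2^j\le\langle y\rangle<2^{j+1}$. It has at most $Ch^{-d}\sum_j2^{-j(b-1)d}\le Ch^{-d}$ nodes.

**Theorem 3.** *Assume either (A) with $(d,s,\alpha)\ne(1,1,1)$, or (B) with $\alpha=d$. Let $k>d+s+2$. For every $h$-fine set $S$ and every $p\in\mathcal P$,*
$$\mathcal E(S)\le C\,\omega(h).$$

**Proof.** Lemma 1(iii) and (4) give $m_z\le C\langle z\rangle^{-k}$. Hence
$$\int\langle y\rangle^{s+2b}\,dr^*(y)\le C.\tag{5}$$

We round each $y$ to a random node $Y'$. If $t(y)\le\frac12$, choose $Y'$ with $\mathbb EY'=y$ and $|Y'-y|\le t(y)$. Barycentric coordinates in the first suitable simplex of a fixed list make this choice measurable. If $t(y)>\frac12$, let $Y'$ be a fixed node in $B(0,h)$.

Let $q\in W(S)$ be the law of $Y'$ when $y\sim r^*$, and put
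$$L(x,y)=\big(\mathbb E\rho(x,Y')-\rho(x,y)\big)^+ .$$
Two applications of Jensen's inequality give
$$Z_q(x)\ge\int Ke^{-\beta L}\,dr^*\ge Z(x)\exp\Big(-\frac{\beta}{Z(x)}\int LK\,dr^*\Big).$$
Therefore
$$\mathcal E(S)\le\beta\iint L(x,y)K(x,y)\,dg(x)\,dr^*(y).\tag{6}$$

If $t(y)>\frac12$, then
$$L\le C\langle y\rangle^s\langle x-y\rangle^s\le Ch^2\langle y\rangle^{s+2b}\langle x-y\rangle^s .$$
By Lemma 1(ii) and (5), these $y$ contribute at most $Ch^2$ to (6). It remains to treat the points with $t=t(y)\le\frac12$.

**Case (A).** For $|x-y|\le2t$ we have $L\le Ct^s$. For $|x-y|>2t$, Taylor's formula and $\mathbb EY'=y$ give $L\le Ct^2|x-y|^{s-2}$. Thus
$$L(x,y)\le Ct^2\max(|x-y|,t)^{s-2}.$$
By Lemma 1(ii) and (5), the region $|x-y|>1$ contributes at most $Ch^2$.

For $|x-y|\le1$, a dyadic decomposition and (4) give
$$\int_{B(y,1)}L\,dp\le C\langle y\rangle^{-k}t^2\sum_{j\ge0:\ 2^{-j}\ge t}2^{-j(s+\alpha-2)}.$$
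The right side is at most $C\langle y\rangle^{-k}\omega(t)$ unless $(s,\alpha)=(2,0)$. In that case the same bound on the left side follows directly from $L\le Ct^2$. Since $\omega(t)/t^2$ is nonincreasing, $\omega(t)\le\langle y\rangle^{2b}\omega(h)$.

For $y\in U_z$ and $|x-y|\le1$, we have $Z(x)\ge cm_z$. So the region $|x-y|\le1$ contributes at most
$$C\sum_{z:\,m_z>0}m_z\cdot\frac1{m_z}\langle z\rangle^{2b-k}\omega(h)\le C\omega(h).$$

**Case (B).** By convexity, $L=\mathbb E\|x-Y'\|-\|x-y\|$. Fix a smooth compactly supported $\chi\ge\mathbf 1_{U_0}$, and put $\Psi_z(y)=\int\chi(x-z)\|x-y\|\,dx$. Placing one derivative on $\chi$ and one on the Lipschitz norm bounds the Hessian of $\Psi_z$ uniformly in $y$ and $z$. Hence
$$\int_{U_z}L(x,y)\,dx\le\mathbb E\Psi_z(Y')-\Psi_z(y)\le Ch^2\langle y\rangle^{2b}.$$

For $x\in U_z$, the density of $p$ is at most $C\langle z\rangle^{-k}$. The triangle inequality also gives $K(x,y)/Z(x)\le CK(z,y)/Z(z)$. So the remaining part of (6) is at most
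$$Ch^2\sum_z\langle z\rangle^{-k}\int\langle y\rangle^{2b}\frac{K(z,y)}{Z(z)}\,dr^*(y).\tag{7}$$
The function $K(z,y)$ decreases with $\|z-y\|$. Chebyshev's association inequality and (5) therefore give
$$\int\|z-y\|^{2b}\frac{K(z,y)}{Z(z)}\,dr^*\le\int\|z-y\|^{2b}\,dr^*\le C\langle z\rangle^{2b}.$$
Since $\langle y\rangle^{2b}\le C\langle z\rangle^{2b}+C\|z-y\|^{2b}$, the expression (7) is at most $Ch^2\sum_z\langle z\rangle^{2b-k}\le Ch^2$. ∎

Only points of $\operatorname{supp}r^*$ need to be rounded. Suppose $\rho=|x-y|^s$ and $p$ is supported in $[-M,M]^d$. Projection shows that $r^*$ can be taken in that cube. For small $h$, the bound therefore also holds for the uniform grid on $[-M,M]^d$ with boundary nodes included.

We next show that no arrangement of nodes improves the order.

**Theorem 4.** *Let $\rho=\|x-y\|^s$ for any norm and any $s>0$, and let $\Lambda$ be sufficiently large. Let $0<h\le\frac12$. Suppose that some $y_0$ with $\|y_0\|\le1$ satisfies $\|y-y_0\|\ge h$ for all $y\in S$. Then some $p\in\mathcal P$ supported in $\{\|x\|\le2\}$ has $\mathcal E(S)\ge c\,\omega(h)$.*

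*Consequently, let $k>d+s+2$, and let either $\rho=|x-y|^s$ with $0\le\alpha\le d$, or (B) hold with $\alpha=d$. Then the uniform grid of [6] has worst-case error $\asymp\omega(h)$ over $\mathcal P$ as $h\to0$, and*
$$\inf_{|S|\le n}\ \sup_{p\in\mathcal P}\ \mathcal E(S)\asymp\omega(n^{-1/d})\qquad(n\to\infty).$$

**Proof.** Let $B_t=\{x:\|x-y_0\|\le t\}$, let $\pi_t$ be the uniform law on $B_t$, and put $c_t(y)=\int K(x,y)\,d\pi_t(x)$. We first show that
$$c_t(y_0)-c_t(y)\ge ch^2t^{s-2}\qquad(h\le t\le1,\ y\in S).\tag{8}$$
Write $v=y-y_0$. The layer-cake formula gives
$$c_t(y_0)-c_t(y)=\int_0^\infty\big[\pi_t(B_u)-\pi_t(B_u+v)\big]\,\beta su^{s-1}e^{-\beta u^s}\,du .$$
The bracket is nonnegative for every $u$, because $B_t$ and $B_u$ are nested.

Now let $t-h/(4d)\le u\le t$. Then $\pi_t(B_u)=(u/t)^d\ge1-h/(4t)$. A chord of $B_t$ parallel to $v$ has norm length $\ell\le2t$. Its intersection with $B_t+v$ has length $(\ell-\|v\|)^+\le\ell\,(1-h/(2t))$. By Fubini's theorem,
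$$\pi_t(B_u+v)\le\pi_t(B_t+v)\le1-h/(2t).$$
So the bracket is at least $h/(4t)$ on an interval of length $h/(4d)$. The weight there is at least $ct^{s-1}$, which proves (8).

In the logarithmic case, let $\mathcal T=\{2^{-j}:j\ge0,\ 2^{-j}\ge h\}$. Otherwise let $\mathcal T=\{h,1\}$. Define
$$g_0=\sum_{t\in\mathcal T}t^\alpha\pi_t,\qquad A=\int K(x,y_0)\,dg_0,\qquad dp=A^{-1}K(\cdot,y_0)\,dg_0 .$$
Then $e^{-\beta}\le A\le C$, and for every $y$ and $\tau>0$,
$$g_0(B(y,\tau))\le C\sum_{t\in\mathcal T}t^\alpha\min\{1,(\tau/t)^d\}\le C\tau^\alpha .$$
In the logarithmic case the last step uses $0<\alpha<d$. Since the support is bounded, $p\in\mathcal P$ for a sufficiently large $\Lambda$ that does not depend on $h$ or $S$.

For $q\in W(S)$, the inequality $-\log u\ge1-u$ and (8) give
$$\begin{aligned}f(q)-f^*&\ge f(q)-f(\delta_{y_0})\ge1-A^{-1}\int Z_q\,dg_0\\&=A^{-1}\sum_{t\in\mathcal T}t^\alpha\int\big(c_t(y_0)-c_t(y)\big)\,dq(y)\\&\ge ch^2\sum_{t\in\mathcal T}t^{s+\alpha-2}\ge c\,\omega(h).\end{aligned}$$

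For a uniform grid, take $y_0$ at the centre of a cell near the origin. For an arbitrary set of $n$ nodes, take $h=\frac12n^{-1/d}$. The norm balls of radius $h$ about the nodes have too little volume to cover the unit ball, so a suitable $y_0$ exists.

The matching upper bounds are Theorem 3, applied to the uniform grid and to $G_h$. For $\rho=|x-y|$, the case $(d,s,\alpha)=(1,1,1)$ falls under (B). ∎

### B. Source-Adapted Nodes

Put $\gamma=1+s/d$, and fix an integer $\kappa>d+s$. Let $\overline K_z(x)$ and $\underline K_z(x)$ be the maximum and minimum of $K(x,\cdot)$ on the closure of $U_z$. Put $w_z(x)=\langle x-z\rangle^{s\kappa}\,\overline K_z(x)$.

The next lemma approximates an arbitrary measure on one cube, with no regularity assumption.

**Lemma 2.** *Assume (A). Let $\mu$ be a probability measure on $U_z$, and let $N\ge1$ be real. There is a probability measure $\sigma$ with at most $CN$ atoms, all in $\operatorname{supp}\mu$, such that*
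$$|Z_\sigma(x)-Z_\mu(x)|\le CN^{-\gamma}w_z(x)\qquad\text{for all }x.$$

**Proof.** Choose $J$ with $2^{Jd}\le N<2^{(J+1)d}$. Choose $J'>J$ with $2^{-J's}\le N^{-\gamma}$.

Visit the dyadic subcubes of $U_z$ of side $2^{-j}$, in the order $j=J',J'-1,\dots,J$. At a cube $Q$, consider the part of $\mu|_Q$ that has not yet been assigned. Assign it to $Q$ as $\mu_Q$ if its mass is at least $1/N$, or if $j=J$. Otherwise put $\mu_Q=0$.

Then $\mu=\sum_Q\mu_Q$, with at most $N+2^{Jd}\le2N$ nonzero terms. For $j<J'$, each $\mu_Q$ has mass at most $2^d/N$, since each child of $Q$ left less than $1/N$ unassigned.

By Carathéodory's theorem, each nonzero $\mu_Q$ has the same moments of degree less than $\kappa$ as some positive measure $\sigma_Q$ with at most $C$ atoms, all in $\operatorname{supp}\mu_Q$. Put $\sigma=\sum_Q\sigma_Q$.

Fix $x$ and a cube $Q$ of side $\ell$. We claim that some polynomial $P$ of degree less than $\kappa$ satisfies
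$$\sup_{y\in\overline Q}|K(x,y)-P(y)|\le C\ell^s\big(1+\operatorname{dist}(x,Q)/\ell\big)^{s-\kappa}w_z(x).\tag{9}$$
If $\operatorname{dist}(x,Q)\le\ell$, take $P=1$ and note that $w_z(x)\ge c$. Otherwise take a Taylor polynomial. For $|\nu|=\kappa$ and $y\in\overline Q$, the chain rule and (A) give
$$|\partial_y^\nu K|\le CK\sum_{i=1}^\kappa|x-y|^{is-\kappa}\le C\operatorname{dist}(x,Q)^{s-\kappa}w_z(x).$$
Multiplying by $\ell^\kappa$ proves (9).

Since the moments agree, $|Z_{\sigma_Q}(x)-Z_{\mu_Q}(x)|$ is at most twice the mass of $\mu_Q$ times the right side of (9). Because $\kappa-s>d$, the sum of $(1+\operatorname{dist}(x,Q)/\ell)^{s-\kappa}$ over the cubes of one level is bounded. The total mass assigned at level $J'$ is at most one. Hence
$$|Z_\sigma(x)-Z_\mu(x)|\le Cw_z(x)\Big(N^{-1}\sum_{j\ge J}2^{-js}+2^{-J's}\Big)\le CN^{-\gamma}w_z(x).\qquad∎$$

The new atoms lie in the support of the original measure. Applied to $r^*$, this makes the error in $f$ quadratic in the error of Lemma 2.

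**Theorem 5.** *Assume (A), and let $\mathbb E|X|^k<\infty$ for some $k>2d+3s$. Then for all $n\ge1$,*
$$\inf_{|S|\le n}\mathcal E(S)\le C\,\mathbb E\langle X\rangle^k\;n^{-2-2s/d}.$$

**Proof.** Since $s+2\gamma d=2d+3s$, there is $\lambda>d$ with $s+2\gamma\lambda\le k$. For $N\ge1$, put $N_z=N\langle z\rangle^{-\lambda}$. Let $\mu_z=r^*|_{U_z}$, and discard the cubes with $m_z=0$.

If $N_z\ge1$, apply Lemma 2 to $\mu_z/m_z$ with parameter $N_z$, and multiply the result by $m_z$ to obtain $\sigma_z$. If $N_z<1$, put $\sigma_z=m_z\delta_0$. The probability measure $q=\sum_z\sigma_z$ has at most $1+C\sum_zN_z\le CN$ atoms.

The log-sum inequality gives
$$f(q)-f^*=\int Z\log\frac Z{Z_q}\,dg\le\sum_zI_z,\qquad I_z=\int Z_{\mu_z}\log\frac{Z_{\mu_z}}{Z_{\sigma_z}}\,dg .$$
The sum and integral may be interchanged. Indeed, the $z$th integrand is at least $-Z_{\sigma_z}$, and $\int Z_q\,dg\le1$ by Lemma 1(i).

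Let $N_z\ge1$. The measures $\mu_z$ and $\sigma_z$ have equal mass and are carried by $\operatorname{supp}r^*$. By Lemma 1(i),
$$\int(Z_{\mu_z}-Z_{\sigma_z})\,dg=0 .$$
Now use $u\log(u/v)\le(u-v)+(u-v)^2/v$, together with $Z_{\sigma_z}\ge m_z\underline K_z$. This gives
$$I_z\le Cm_zN_z^{-2\gamma}\int\frac{w_z^2}{\underline K_z}\,dg .$$
By (A), the oscillation of $\rho(x,\cdot)$ on $U_z$ is at most $C\langle x-z\rangle^{\max(s-1,0)}$. This exponent is less than $s$, so $w_z^2/\underline K_z\le Ce^{-c|x-z|^s}$. Lemma 1(ii) yields $I_z\le Cm_zN_z^{-2\gamma}$.

Let $N_z<1$. Then $Z_{\mu_z}\le m_z$ and $Z_{\sigma_z}=m_ze^{-\beta\rho(x,0)}$. By Lemma 1(ii),
$$I_z\le\beta\iint\rho(x,0)K(x,y)\,dg(x)\,d\mu_z(y)\le Cm_z\langle z\rangle^s\le Cm_z\langle z\rangle^sN_z^{-2\gamma}.$$

Summing over $z$ and using Lemma 1(iii), we obtain
$$f(q)-f^*\le CN^{-2\gamma}\sum_zm_z\langle z\rangle^{s+2\gamma\lambda}\le CN^{-2\gamma}\,\mathbb E\langle X\rangle^k .$$
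For large $n$, take $N$ to be a small constant multiple of $n$. For bounded $n$, take $S=\{0\}$. ∎

For the converse, we need the high-frequency behaviour of $\varphi(x)=e^{-\beta|x|^s}$. It is classical, and we include a short proof.

**Lemma 3.** *Let $s>0$ not be an even integer. Then $\hat\varphi\ne0$ almost everywhere, and there is $T>0$ such that $|\hat\varphi(\xi)|\ge c|\xi|^{-d-s}$ for $|\xi|\ge T$.*

**Proof.** For $s\ge1$, $\hat\varphi$ is a nonzero real-analytic function. For $s<1$, the function $u\mapsto e^{-\beta u^{s/2}}$ is completely monotone. So $\varphi$ is a mixture of Gaussians, and $\hat\varphi>0$. This proves the first claim.

Put $\varphi_\ell(x)=\ell^{-s}(\varphi(\ell x)-1)$. Off the origin, $|\partial^\nu\varphi_\ell|\le C_\nu|x|^{s-|\nu|}$ uniformly in $\ell$. Also $\varphi_\ell\to-\beta|x|^s$ there, with all derivatives, as $\ell\to0$.

Take a smooth compactly supported $\chi$ equal to $1$ near $0$, and an integer $j$ with $2j>d+s$. By dominated convergence, both $\chi\varphi_\ell$ and $\Delta^j((1-\chi)\varphi_\ell)$ converge in $L^1$ to the corresponding expressions for $-\beta|x|^s$.

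It follows that $\hat\varphi_\ell(\xi)=\ell^{-d-s}\hat\varphi(\xi/\ell)$ converges uniformly on $|\xi|=1$ to the distributional Fourier transform of $-\beta|x|^s$. By [21], the value of this transform on the unit sphere is
$$-\beta\,2^{s+d}\pi^{d/2}\,\frac{\Gamma((s+d)/2)}{\Gamma(-s/2)}\ne0.\qquad∎$$

**Theorem 6.** *Let $\rho=|x-y|^s$, where $s>0$ is not an even integer. Let $X=Y+V$ with $Y$ and $V$ independent, where $V$ has density $\varphi/\int\varphi$. Suppose that $\mathbb E|Y|^s<\infty$ and that the law $r$ of $Y$ has a nonzero absolutely continuous part. Then*
$$\liminf_{n\to\infty}\ n^{2+2s/d}\inf_{|S|\le n}\mathcal E(S)>0 .$$

**Proof.** The source has density $Z_r/\int\varphi$, and $f(r)<\infty$ by Jensen's inequality. So $f(q)-f(r)$ is the relative entropy of this density with respect to $Z_q/\int\varphi$. In particular, $r$ is optimal.

Relative entropy dominates the squared Hellinger distance, and $Z_r,Z_q\le1$. By Plancherel's theorem,
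$$f(q)-f^*\ge c\|Z_q-Z_r\|_{L^2}^2\ge c\|\hat\varphi\,(\hat q-\hat r)\|_{L^2}^2 .$$

Suppose that the theorem fails. Along a subsequence, there are then probability measures $q^n$ with at most $n$ atoms such that
$$\eta_n:=\|\hat\varphi\,(\hat q^n-\hat r)\|_{L^2}=o(n^{-\gamma}).$$
Since $\hat\varphi\ne0$ almost everywhere, $\hat q^n-\hat r\to0$ in measure on $B(0,T)$. These functions are bounded by $2$, so they also tend to $0$ in $L^1(B(0,T))$.

Let $r_a$ be the absolutely continuous part of $r$. Fix a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\int\chi\,dr_a=2\theta>0$. Put $\ell=an^{-1/d}$. The $3\ell$-neighbourhood of the atoms of $q^n$ has volume at most $Ca^d$. Fix $a>0$ so small that its $r_a$-measure is at most $\theta$ for every $n$.

Let $A_n$ be the $2\ell$-neighbourhood of the atoms. Let $\psi_\ell$ be a standard mollifier supported in $B(0,\ell)$, and put
$$u_n=\chi\cdot(1-\mathbf 1_{A_n}*\psi_\ell).$$
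This function is nonnegative and vanishes at the atoms. It equals $\chi$ outside their $3\ell$-neighbourhood. Hence $\int u_n\,d(r-q^n)\ge\theta$.

The functions $u_n$ are supported in a fixed compact set and satisfy $|\partial^\nu u_n|\le C_\nu n^{|\nu|/d}$. So $|\hat u_n|\le C$, and $\big\||\xi|^j\hat u_n\big\|_{L^2}\le C_jn^{j/d}$ for integers $j\ge0$. Hölder's inequality extends the last bound to $j=d+s$.

Split the Fourier integral at $|\xi|=T$, and use Lemma 3 and the Cauchy-Schwarz inequality on the outer part. We get
$$\theta\le C\int|\hat u_n|\,|\hat r-\hat q^n|\,d\xi\le o(1)+Cn^\gamma\eta_n\to0 .$$
This is a contradiction. ∎

### C. Fixed Distortion and Complexity

The adapted nodes of Theorem 5 depend on $\beta$. Problem (2) needs one set that works for all $\beta$, and we obtain it by joining four such sets.

**Theorem 7.** *Let $D>0$ and $R(D)>0$. Here the constants may depend on $p$ and $D$.*

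*(a) Under the assumptions of Theorem 3, $0\le R_S(D)-R(D)\le C\omega(h)$ for all small $h$ and all $h$-fine $S$.*

*(b) Under the assumptions of Theorem 5, $\inf_{|S|\le n}R_S(D)-R(D)=O(n^{-2-2s/d})$ as $n\to\infty$.*

*(c) For a source as in Theorem 6, the level $D=d/(\beta s)$ has positive rate. If the source also has a finite moment of order greater than $2d+3s$, the order in (b) is exact at this level.*

**Proof.** For any $D'>0$, some finite $S$ has $\mathbb E\min_{y\in S}\rho(X,y)\le D'$. The uniform law on $S$ gives $R(D')\le\log|S|$. Thus $\Phi(\beta)\to-\infty$, as in Theorem 2.

Since $\Phi(0)=0<R(D)$, there are $0<\beta_1<\beta^*<\beta_2$ with $\Phi(\beta_i)<\Phi(\beta^*)=R(D)$. Put $I=[\beta_1,\beta_2]$. Each $\Phi_S$ is concave and satisfies $\Phi_S(\beta^*)\ge R(D)$. Therefore
$$\Phi_S(\beta_1)<R(D)\ \text{ and }\ \Phi_S(\beta_2)<R(D)\quad\Longrightarrow\quad R_S(D)=\max_I\Phi_S .\tag{10}$$

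(a) Theorem 3 gives $\Phi_S\le\Phi+C\omega(h)$ uniformly on $I$. For small $h$, (10) applies and gives the claim.

(b) Put $\eta=Cn^{-2\gamma}$ with $C$ large. By Theorem 5, every $\beta\in I$ has a set $S_\beta$ of at most $n$ nodes with $\Phi_{S_\beta}(\beta)<\Phi(\beta)+\eta$. The sets
$$J_\beta=\{\beta'\in I:\Phi_{S_\beta}(\beta')\ge R(D)+\eta\}$$
are compact intervals, possibly empty. They have no common point, because $\beta\notin J_\beta$. By Helly's theorem on the line, $J_{\beta_3}\cap J_{\beta_4}=\emptyset$ for some $\beta_3,\beta_4\in I$.

Let $S=\bigcup_{i=1}^4S_{\beta_i}$. Then $|S|\le4n$ and $\Phi_S\le\min_i\Phi_{S_{\beta_i}}$. So $\Phi_S<R(D)+\eta$ on $I$, and (10) applies for large $n$.

(c) We have $\mathbb E|V|^s=d/(\beta s)=D$. The conditional law of $Y$ given $X=x$ is $K(x,y)\,dr(y)/Z_r(x)$. Jensen's inequality for this law gives
$$f^*(\beta')\le f_{\beta'}(r)\le f_\beta(r)+(\beta'-\beta)D\qquad(\beta'\ge0).$$
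So $\beta$ maximizes $\Phi$, and $R(D)=f_\beta(r)-\beta D=I(X;Y)>0$. Finally,
$$R_S(D)-R(D)\ge f_S(\beta)-f^*(\beta),$$
and Theorem 6 gives the lower bound. ∎

We count operations as in [6]. Integrals over the source use a rule with $m$ nodes, whose error is not included.

We use two known bounds for an $m\times n$ discrete problem and accuracy $\varepsilon$. BA needs $O(\log n/\varepsilon)$ iterations [22], each of cost $O(mn)$. CBA needs $O\big(mn\log n\,(1+\log|\log\varepsilon|)/\varepsilon\big)$ operations [5].

**Theorem 8.** *Suppose that the assumptions of Theorem 3 hold with $\omega(h)=h^2$. In this cost model, BA on a graded grid computes $f^*$ to accuracy $\varepsilon$ in*
$$O\Big(\frac{m|\log\varepsilon|}{\varepsilon^{d/2+1}}\Big)$$
*operations. If $D>0$ and $R(D)>0$, CBA computes $R(D)$ with an additional factor $1+\log|\log\varepsilon|$.*

**Proof.** Use $G_h$ with $h=c\sqrt\varepsilon$. By Theorems 3 and 7(a), the discretization error is at most $\varepsilon/2$. The grid has $n=O(\varepsilon^{-d/2})$ nodes. Substitute this into the two bounds above, with accuracy $\varepsilon/2$. ∎

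For squared error and finite data sets, [8] already obtains the exponent $d/2+1$, and a smaller one under a nondegeneracy condition. Theorem 8 also covers nonsmooth distortions and unbounded sources.

## V. Examples

**The convergence criterion.** Let $X$ be Gaussian and $\rho(x,y)=(x-y^3)^2$. The family $e^{-\beta\rho(x,\cdot)}$ is not uniformly equicontinuous, so the assumptions of [6] fail. Condition (U) holds, and the scheme converges.

Continuity in $y$ alone is not enough. Let $X$ be uniform on $(0,1)$ and $\rho(x,y)=|y|/x$. Then $f^*=0$, but $f_S=\infty$ whenever $0\notin S$.

**Uniform and Gaussian sources.** These satisfy (4) with $\alpha=d$ and every $k$. Under squared error, or under any norm, $n$ graded nodes give error $O(n^{-2/d})$. For the uniform source on $[-8,8]$ tested in [6], the uniform grid including the endpoints has error $O(n^{-2})$ under both squared and absolute error. The bound in [6] is $O(n^{-1})$.

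**The Laplace source.** Let $p$ have density $\frac12e^{-|x|}$, let $\rho=|x-y|$, and let $0<D<1$. Put $\beta=1/D$. The identity
$$\frac1{1+\xi^2}=\Big(D^2+\frac{1-D^2}{1+\xi^2}\Big)\frac1{1+D^2\xi^2}$$
shows that the source has the form in Theorem 6, with $r=D^2\delta_0+(1-D^2)p$. Here $R(D)=\log(1/D)$, and Theorem 7(c) gives
$$\inf_{|S|\le n}R_S(D)=\log(1/D)+\Theta(n^{-4}).$$

## VI. Conclusion

For distortions continuous in the reproduction, discrete RD schemes converge to a finite optimal value exactly when (U) holds. For $|x-y|^s$ at a fixed slope, the best source-independent nodes have worst-case error of order $\omega(n^{-1/d})$ over the classes (4) with $k>d+s+2$. Under a moment condition, adapted nodes achieve $n^{-2-2s/d}$, which is optimal when $s$ is not an even integer. We have not given an efficient method for finding such nodes, and we have not analysed the error from discretizing the source.

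## References

[1] C. E. Shannon, "Coding theorems for a discrete source with a fidelity criterion," *IRE Nat. Conv. Rec.*, 1959.

[2] T. Berger, *Rate Distortion Theory*. Prentice-Hall, 1971.

[3] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[4] S. Arimoto, "An algorithm for computing the capacity of arbitrary discrete memoryless channels," *IEEE Trans. Inf. Theory*, vol. 18, 1972.

[5] L. Chen, S. Wu, W. Ye, H. Wu, W. Zhang, H. Wu, and B. Bai, "A constrained BA algorithm for rate-distortion and distortion-rate functions," *CSIAM Trans. Appl. Math.*, vol. 6, pp. 350–379, 2025.

[6] L. Chen, S. Wu, W. Zhang, H. Wu, and H. Wu, "On convergence of discrete schemes for computing the rate-distortion function of continuous source," arXiv:2405.00474.

[7] J. A. Soloff, A. Guntuboyina, and B. Sen, "Multivariate, heteroscedastic empirical Bayes via nonparametric maximum likelihood," arXiv:2109.03466.

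[8] P. Gupta and S. Mukherjee, "Certified algorithms for Gaussian location mixture NPMLEs via discretized gradient flows," arXiv:2611.19882.

[9] W. A. Finamore and W. A. Pearlman, "Optimal encoding of discrete-time continuous-amplitude memoryless sources with finite output alphabets," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[10] K. Rose, "A mapping approach to rate-distortion computation and analysis," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

[11] Y. Yang, S. Eckstein, M. Nutz, and S. Mandt, "Estimating the rate-distortion function by Wasserstein gradient descent," arXiv:2310.18908.

[12] J. Q. Li and A. R. Barron, "Mixture density estimation," *Adv. Neural Inf. Process. Syst.*, vol. 12, 1999.

[13] F. Gao and A. van der Vaart, "Posterior contraction rates for deconvolution of Dirichlet-Laplace mixtures," arXiv:1507.07412.

[14] Y. Ma, Y. Wu, and P. Yang, "On the best approximation by finite Gaussian mixtures," arXiv:2404.08913.

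[15] I. Csiszár, "On an extremum problem of information theory," *Studia Sci. Math. Hungar.*, vol. 9, 1974.

[16] J. Zou, L. Fan, J. Gao, and J. Wang, "Rate-distortion theory with lower semi-continuous distortion on noncompact alphabets," arXiv:2601.07246.

[17] G. Pagès and B. Wilbertz, "Sharp rate for the dual quantization problem," arXiv:1012.3441.

[18] J. Bourgain and J. Lindenstrauss, "Distribution of points on spheres and approximation by zonotopes," *Israel J. Math.*, vol. 64, 1988.

[19] S. Ghosal and A. van der Vaart, "Posterior convergence rates of Dirichlet mixtures at smooth densities," *Ann. Statist.*, vol. 35, 2007.

[20] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Mat. Sb.*, vol. 73, 1967.

[21] I. M. Gel'fand and G. E. Shilov, *Generalized Functions*, vol. 1. Academic Press, 1964.

[22] M. Hayashi, "Bregman divergence based em algorithm and its application to classical and quantum rate distortion theory," *IEEE Trans. Inf. Theory*, vol. 69, 2023.
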